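# Inclusion of Bayesian Networks: Sharp Local Conditions and a Sharp Form of Meek's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ and $L$ be DAGs on $n$ nodes, where $K$ has at most $k$ more edges than $L$. For $k=1$, Kočka, Bouckaert and Studený (2001) gave three characterizations of the inclusion of the independence model of $K$ in that of $L$. We extend all three to every $k$. First, their *inclusion conditions* are always sufficient, as they conjectured. Second, inclusion holds iff it holds for all induced subgraphs on at most $k+3$ nodes. Third, for $n\ge5$, inclusion holds iff $L$ can be transformed into $K$ by legal arrow reversals and at most $\min(k,n-3)$ uninterrupted rounds of arrow adding. The last statement strengthens Meek's conjecture, which was proved by Chickering (2002). Both bounds are best possible.

## 1 Introduction

Greedy algorithms for learning Bayesian networks move between directed acyclic graphs (DAGs) whose independence models are nested. Their analysis therefore rests on the *inclusion problem*: to describe graphically when the model $\mathcal I(K)$ of a DAG $K$ is contained in the model $\mathcal I(L)$ of a DAG $L$.

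Kočka, Bouckaert and Studený (2001), cited below as KBS, solved the problem when $K$ has at most one more edge than $L$. They showed that inclusion is then equivalent to each of the following:

- three *inclusion conditions*, concerning only the edges and immoralities of $L$ and the immoralities of $K$;
- a list of local conditions on at most four nodes;
- the existence of a transformation of $L$ into $K$ by legal reversals, at most one arrow adding, and further legal reversals.

They conjectured that the first characterization holds in general. They also showed by examples that no fixed number of nodes suffices in the second, and that a single round of addings does not suffice in the third.

Chickering (2002) then proved the conjecture of Meek (1997): under inclusion, some sequence of legal reversals and addings always leads from $L$ to $K$. If $K$ has $k$ additional edges and $r$ arrows of $L$ point the other way in $K$, his sequence has at most $r+2k$ steps. Chickering and Meek (2015) refined the choice of steps for use in search, and Peña (2011b) extended the theorem to chain graphs. Chickering's theorem bounds the number of rounds of addings only by $k$, which can be quadratic in the number $n$ of nodes. To our knowledge, the conjecture on the inclusion conditions has remained open, and neither the necessary size of local conditions nor the necessary number of rounds has been determined.

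This paper settles these three questions. Section 2 fixes notation and lists the known results we use. Section 3 introduces witnesses of non-inclusion. Section 4 proves the conjecture of KBS and shows that local conditions need exactly $k+3$ nodes. Section 5 shows that the worst-case number of rounds is exactly $\min(k,n-3)$ for $n\ge 5$, and ends with the main result, Theorem 5.1. Chickering's theorem is not assumed.

## 2 Basic concepts

The notation follows KBS. All graphs have a finite node set $N$ with $|N|=n$.

### 2.1 Graphical concepts

For a DAG $G$ we write $pa_G(v)$ for the set of parents of $v$, $an_G(A)$ for the set of ancestors of $A$ (including $A$), and $G_A$ for the subgraph induced by $A$. Every node is its own descendant. Adjacency is written $u\leftrightarrow v\ [G]$, and $\mathcal E(G)$ is the set of *edges*, that is, of adjacent pairs. An *immorality* $(u,v)\rightsquigarrow w\ [G]$ means that $u\to w\leftarrow v$ and $u\not\leftrightarrow v$ in $G$. A node is *terminal* if it has no child. A *causal ordering* lists parents before their children. The *moral graph* of $G$ joins two nodes if they are adjacent or have a common child.

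Paths have distinct nodes. An inner node of a path is a *collider* if both of its arrows on the path point to it. All other nodes, including the two ends, are *non-colliders*.

A *legal reversal* replaces an arrow $y\to z$ with $pa(z)=pa(y)\cup\{y\}$ by $z\to y$. A *legal adding* inserts an arrow without creating a directed cycle. A *Meek sequence* is a sequence of DAGs, each obtained from the previous one by one of these operations. A *round* of the sequence is a maximal run of consecutive addings.

### 2.2 Induced models

A path is *active* with respect to $C$ if no non-collider is in $C$ and every collider has a descendant in $C$. We write $A\perp\!\!\!\perp B\mid C\ [G]$ if no such path connects $A$ and $B$. The set of these statements is $\mathcal I(G)$. Two DAGs with the same model are *equivalent*.

A *dependence complex* between $u,v\notin C$ for $C$ consists of a path $\pi$ between $u$ and $v$ with no non-collider in $C$, together with a *rope* for every collider $d$ of $\pi$. A rope is a directed path $d=r_1\to\dots\to r_s$ whose only node in $C$ is $r_s$. The ropes must be pairwise disjoint and meet $\pi$ only in their first nodes. For convenience we allow $s=1$.

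The following results are known.

**(F1)** $\mathcal I(G)$ is a graphoid. Given a causal ordering, with $pre(v)$ the set of predecessors of $v$, it is the least graphoid containing all statements $v\perp\!\!\!\perp pre(v)\setminus pa_G(v)\mid pa_G(v)$ (Pearl 1988, Verma and Pearl 1990).

**(F2)** The statement $u\perp\!\!\!\perp v\mid C\ [G]$ fails iff $G$ has a dependence complex between $u$ and $v$ for $C$ (KBS, Lemma 3.1). It also fails iff a path avoiding $C$ connects $u$ and $v$ in the moral graph of $G_A$, where $A=an_G(C\cup\{u,v\})$ (Lauritzen et al. 1990).

**(F3)** A legal reversal in a DAG yields a DAG. Two DAGs are equivalent iff they have the same edges and immoralities, and iff a sequence of legal reversals connects them (Verma and Pearl 1991, Chickering 1995). Since adding an arrow cannot enlarge the model, a Meek sequence from $L$ to $K$ implies $\mathcal I(K)\subseteq\mathcal I(L)$.

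**(F4)** The inclusion $\mathcal I(K)\subseteq\mathcal I(L)$ implies the following conditions (KBS, Observations 5.1 and 5.2):

(a) $u\leftrightarrow v\ [L]\ \Rightarrow\ u\leftrightarrow v\ [K]$,

(b̃) $(u,v)\rightsquigarrow w\ [L]\ \Rightarrow\ u\leftrightarrow v\ [K]$ or $(u,v)\rightsquigarrow w\ [K]$,

(c̃) $(u,v)\rightsquigarrow w\ [K]$ and $u\leftrightarrow w\leftrightarrow v\ [L]\ \Rightarrow\ (u,v)\rightsquigarrow w\ [L]$,

(∗) $(u,v)\rightsquigarrow w\ [K]\ \Rightarrow\ u\perp\!\!\!\perp v\mid pa_K(u)\cup pa_K(v)\ [L]$.

The *inclusion conditions* are (a), (b̃) and (∗).

## 3 Specific concepts

From now on $N=\{1,\dots,n\}$, numbered so that the natural order is causal for $K$.

### 3.1 Links and witnesses

For $u<v$ put $C(u,v)=\{x:x<v\}\setminus\{u\}$. A *link* between $u$ and $v$ in a DAG $G$ is a dependence complex between them for $C(u,v)$. Thus the last node of each rope is smaller than $v$, while the other rope nodes and the inner non-colliders of the path are larger than $v$. A *witness* is a link in $L$ whose ends are non-adjacent in $K$. The first observation restates (F2).

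**OBSERVATION 3.1** Nodes $u<v$ are linked in $G$ iff the moral graph of $G_A$, where $A=an_G(\{1,\dots,v\})$, has a path between them whose inner nodes all exceed $v$.

**LEMMA 3.1** For every non-empty $S\subseteq N$, one has $\mathcal I(K_S)\subseteq\mathcal I(L_S)$ iff no witness has all its nodes in $S$. In particular, inclusion passes to induced subgraphs.

**Proof:** The witnesses for $K_S$ and $L_S$, with the inherited order, are exactly the witnesses with all nodes in $S$. So we may take $S=N$.

If $u<v$ are non-adjacent in $K$, then $u\perp\!\!\!\perp v\mid C(u,v)\ [K]$ by (F1) and weak union. Under inclusion this holds in $L$, so there is no witness.

Conversely, if there is no witness, then $u\perp\!\!\!\perp v\mid C(u,v)\ [L]$ for every $u\in pre(v)\setminus pa_K(v)$. Repeated use of the intersection property gives $v\perp\!\!\!\perp pre(v)\setminus pa_K(v)\mid pa_K(v)\ [L]$. Inclusion follows from (F1). □

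### 3.2 Minimal witnesses

A witness is *minimal* if it has the fewest nodes among all witnesses and, subject to this, the shortest path. Fix a minimal witness with ends $u<v$ and path $\pi$.

Its *spine* is the sequence $u=p_0,p_1,\dots,p_m=v$ of non-colliders of $\pi$. Between $p_i$ and $p_{i+1}$ the path has either a single edge or a single collider. If it has a collider, with rope $r_1,\dots,r_s$, we call the sequences
$$p_0,\dots,p_i,r_1,\dots,r_s\qquad\text{and}\qquad p_m,\dots,p_{i+1},r_1,\dots,r_s$$
*branches*. An *arch* is a contiguous piece of the spine or of a branch that has at least two terms, and whose inner terms exceed both its ends. Arches play the role of the fill paths of Rose, Tarjan and Lueker (1976).

**LEMMA 3.2** Let $a<b$ be the ends of an arch other than the whole spine. If $b\ge v$, or if the arch contains at most one spine node, then $a\to b$ in $K$.

**Proof:** Reinsert the colliders of $\pi$ that lie between consecutive spine nodes of the arch. This gives a path in $L$ between $a$ and $b$. Its colliders are exactly the reinserted nodes, and its inner non-colliders exceed $b$. If there are colliders, then $b\ge v$, so each of their ropes can be cut at its first node smaller than $b$.

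The result is a link between $a$ and $b$. It uses only nodes of the minimal witness and misses $u$ or $v$. Hence it is not a witness, and $a\leftrightarrow b\ [K]$. □

The next lemma restricts the edges of $L$ among the nodes of the witness. The technique of shortening a complex comes from KBS.

**LEMMA 3.3** Two spine nodes are adjacent in $L$ only if they are consecutive on $\pi$. Moreover, if $r_1,\dots,r_s$ is the rope of a collider between $p_i$ and $p_{i+1}$, then the following hold in $L$:

(i) two nodes of the rope are adjacent only if they are consecutive on it;

(ii) $p_j\not\leftrightarrow r_h$ whenever $h<s$ and $j\notin\{i,i+1\}$;

(iii) at least one of $p_i,p_{i+1}$ is adjacent to none of $r_2,\dots,r_s$.

**Proof:** In each case an offending edge yields a witness that contradicts minimality. Ropes that are no longer needed are discarded.

We use the following device twice. Suppose an arrow of $\pi$ points away from an inner non-collider $p$. Follow $\pi$ from $p$ in that direction as long as the arrows point forward. If this run stops at a collider, then the run followed by the rope of that collider can serve as a rope for $p$, once the rest of the run has been removed from the path.

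Suppose $p_i\to p_j$, where these nodes are not consecutive on $\pi$. Replace the section between them by this arrow. The node $p_i$ stays a non-collider. If $p_j$ becomes a collider, then the removed arrow at $p_j$ pointed away from it. The run from $p_j$ cannot reach $p_i$, by acyclicity, so it stops at a removed collider and supplies a rope. We obtain a witness with no new nodes and a shorter path.

For (i), any other edge points forward along the rope by acyclicity, and so shortens it.

For (ii), let $p_j\leftrightarrow r_h$, with $j<i$ by symmetry. Replace the section of $\pi$ from $p_j$ to $r_1$ by $p_j,r_h,r_{h-1},\dots,r_1$. The nodes $r_1,\dots,r_{h-1}$ become non-colliders, and they exceed $v$.

- If $p_j\to r_h$, then $r_h$ is a collider with rope $r_h,\dots,r_s$. The new witness misses $p_i$.
- If $r_h\to p_j$, then $r_h$ is a non-collider, and $r_h>v$ since $h<s$. Should $p_j$ become a collider, the run from $p_j$ along the removed section cannot reach $r_1$, by acyclicity, so it supplies a rope. The new witness misses $r_s$.

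If (iii) fails, acyclicity gives $p_i\to r_h$ and $p_{i+1}\to r_{h'}$, where by symmetry $2\le h\le h'$. Replace $r_1$ on $\pi$ by $r_h\to\dots\to r_{h'}$, and give $r_{h'}$ the rope $r_{h'},\dots,r_s$. The new witness misses $r_1$. □

## 4 Conditions for inclusion

We first prove Conjecture 1 of KBS.

**THEOREM 4.1** The inclusion conditions (a), (b̃) and (∗) imply $\mathcal I(K)\subseteq\mathcal I(L)$.

**Proof:** Otherwise Lemma 3.1 gives a minimal witness, for which we use the notation of Section 3.2. Every branch that starts at $v$ is an arch with larger end $v$. By Lemma 3.2, the last node of every rope therefore belongs to $pa_K(v)$.

The set $Z=pa_K(u)\cup pa_K(v)$ is contained in $C(u,v)$, so it contains no non-collider of $\pi$. Thus $\pi$ is active in $L$ with respect to $Z$. By (∗), the nodes $u$ and $v$ have no common child in $K$. We obtain a contradiction by finding one.

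If $m\ge2$, the least of $p_1,\dots,p_{m-1}$ splits the spine into two arches. It is a common child by Lemma 3.2.

If $m=1$, then by (a) the path is $u\to r_1\leftarrow v$, with a rope $r_1,\dots,r_s$. For $s=1$, condition (b̃) makes $r_1$ a common child in $K$. For $s\ge2$, let $r_h$ be the least of $r_1,\dots,r_{s-1}$. Then $u,r_1,\dots,r_h$ and $v,r_1,\dots,r_h$ are arches with larger end $r_h$. So $r_h$ is a common child by Lemma 3.2. □

We turn to local conditions. Call an edge *extra* if it belongs to $\mathcal E(K)\setminus\mathcal E(L)$.

**LEMMA 4.1** If a minimal witness has $t$ nodes, then there are at least $t-3$ extra edges.

**Proof:** Suppose a term $x$ of the spine or of a branch has smaller terms on both sides. Its *span* in that sequence is the pair formed by the nearest smaller term on each side. This pair is the pair of ends of an arch whose least inner term is $x$. Hence different terms of one sequence have different spans, and a span never consists of consecutive terms.

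Let $\pi$ have $q$ colliders. Take the spans of $p_1,\dots,p_{m-1}$ in the spine, and the $q$ pairs $\{p_i,p_{i+1}\}$ that surround a collider. These $m-1+q$ pairs are distinct. By Lemmas 3.2 and 3.3, each of them other than $\{u,v\}$ is an extra edge. This gives at least $m+q-2$ extra edges within the spine.

Now consider a rope $r_1,\dots,r_s$ between $p_i$ and $p_{i+1}$. The argument below does not depend on which end of the spine is $v$. By Lemma 3.3(iii) we may therefore assume that $p_i$ is adjacent in $L$ to none of $r_2,\dots,r_s$. Take spans in the branch $p_0,\dots,p_i,r_1,\dots,r_s$. By Lemmas 3.2 and 3.3, a span is an extra edge if it has one of three forms:

- both its nodes lie on the rope;
- it is $\{p_i,r_{h'}\}$, where necessarily $h'\ge2$;
- it is $\{p_j,r_{h'}\}$ with $j<i$ and $h'<s$.

Each $r_h$ with $h<s$ has a span, because it exceeds $p_0$ and $r_s$. This span has one of the three forms unless it is $\{p_j,r_s\}$ with $j<i$. In that case $r_h$ is the least of $r_1,\dots,r_{s-1}$, so the exception occurs for at most one $h$. Moreover $p_j<r_h<p_i$. Hence $p_i$ has a span $\{p_{j'},r_{h'}\}$ with $j'<i$ and $h'\le h$. This span has the third form, and we use it instead.

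So the rope provides $s-1$ extra edges. Each contains a node of this rope and no node of another rope. Summing over the ropes, the number of extra edges is at least
$$m+q-2+\sum(s-1)=\Big(m+1+\sum s\Big)-3=t-3.\qquad\square$$

**THEOREM 4.2** Let $|\mathcal E(K)|\le|\mathcal E(L)|+k$, where $k\ge0$. If $\mathcal I(K_S)\subseteq\mathcal I(L_S)$ for every non-empty $S$ with $|S|\le k+3$, then $\mathcal I(K)\subseteq\mathcal I(L)$. For no $k$ can $k+3$ be replaced by $k+2$.

**Proof:** The two-element sets give (a), so there are at most $k$ extra edges. If inclusion failed, a minimal witness would have at most $k+3$ nodes by Lemma 4.1. This contradicts Lemma 3.1.

For sharpness, let $L$ be the path $x_0\to x_1\to\dots\to x_{k+1}\to v$. Let $K$ consist of the arrows $x_{i-1}\to x_i\leftarrow v$ for $1\le i\le k+1$, and use the order $x_0<v<x_1<\dots<x_{k+1}$. The graphs have $k+2$ and $2k+2$ edges. A link in $L$ is a single edge or a section that ends at $v$. Hence the whole path is the only witness. By Lemma 3.1, inclusion fails on these $k+3$ nodes and holds on every proper subset. □

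**REMARK 4.1** For $k=1$ this also recovers the sufficiency of the explicit conditions (a)–(e) of KBS. Those conditions exclude every witness with at most four nodes and only one-node ropes, since they would give a path in $K$ that is active with respect to $C(u,v)$. The only other shape on four nodes is $u\to r_1\leftarrow v$ with $r_1\to r_2$. If such a witness is minimal, both $u$ and $v$ are adjacent to $r_2$ in $K$ by Lemma 3.2. At most one of these edges is extra. So $L$ contains $x\to r_2\leftarrow r_1\leftarrow x'$ with $\{x,x'\}=\{u,v\}$, which is a witness already excluded. ◊

## 5 Meek's conjecture

In Sections 5.1 and 5.2 we assume $\mathcal I(K)\subseteq\mathcal I(L)$. We first construct a Meek sequence and then rearrange it.

### 5.1 Turns

To *turn* an arrow $y\to z$, put $P=(pa(y)\cup pa(z))\setminus\{y\}$, add the missing arrows from $P$ to $y$ and to $z$, and reverse $y\to z$. Afterwards $pa(z)=P$ and $pa(y)=P\cup\{z\}$. We denote this turn by $(y,z,P)$ and call it a turn *at* $y$ and *at* $z$. It reads and changes only the parent sets of these two nodes, so turns at disjoint pairs commute.

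Let $\mu_G(x)$ be the least descendant of $x$ in $G$. It never decreases along an arrow. So $L$ has a causal ordering $\sigma$ along which $\mu_L$ is non-decreasing. Starting from $L$, perform the following stages for $y=n,n-1,\dots,1$.

> *Stage $y$.* While $y$ has a child smaller than $y$, turn $y\to z$, where $z$ is the first such child in $\sigma$.

The ingredients of this procedure are known. A turn is the arc reversal of Shachter (1986). Choosing the child by its earliest descendant is the idea of Chickering (2002). Sorting from one fixed ordering goes back to Matzkevich and Abramson (1993), whose methods were corrected by Peña (2011a). We prove the version that we need.

**LEMMA 5.1** The procedure ends with a subgraph of $K$. In stage $y$, the successive nodes $z$ come after $y$ in $\sigma$ and occur in the order $\sigma$. Throughout that stage, all arrows between nodes smaller than $y$ agree with $\sigma$.

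**Proof:** During stage $y$, no node of $\{1,\dots,y\}$ has a parent outside this set. We show that the graph $H$ induced on it has three properties.

(α) It has a causal ordering obtained from the restriction of $\sigma$ by moving $y$ zero or more places to the right.

(β) $\mu_H(x)=\mu_L(x)$ for all $x<y$.

(γ) $\mathcal I(K_{\{1,\dots,y\}})\subseteq\mathcal I(H)$.

They hold at the start. Let a turn $(y,z,P)$ change $H$ into $H'$. In the ordering from (α) we can move $y$ to the place just before its first child $z$. Exchanging $y$ and $z$ then gives a causal ordering of $H'$. This preserves (α) and gives the claims about $\sigma$.

Fix $v\le y$, and let $A$ and $A'$ be the sets of ancestors of $\{1,\dots,v\}$ in $H$ and in $H'$. By (β) and the choice of $z$ we have $\mu_H(y)=\mu_H(z)$. So $A$ contains both of $y,z$ or neither.

If it contains neither, then $A'=A$ and $H'_A=H_A$. If it contains both, then $P\subseteq A$, whence $A'\subseteq A$. Also $A\setminus\{y\}\subseteq A'$, since a section $p\to y\to z$ of a directed path can be replaced by $p\to z$. As $x\in A$ means $\mu_H(x)\le v$, and $v$ was arbitrary, (β) is preserved.

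Suppose an edge of the moral graph of $H'_{A'}$ is missing from that of $H_A$. Then $y,z\in A$, and the edge lies within $P\cup\{y,z\}$. Every node of $P\cup\{z\}$ is joined to $y$ in the moral graph of $H_A$. So the new edge does not contain $y$, and it can be replaced by a detour through $y$.

Now take a path as in Observation 3.1 for $u<v$ in $H'$. If $v<y$, these detours give a walk that contains such a path for $H$. If $v=y$, the path is a single edge at $y$, which is not new. Hence nodes linked in $H'$ are linked in $H$, and Lemma 3.1 shows that (γ) is preserved.

At the end of the stage $y$ is terminal in $H$. By (γ) and (a), $pa_H(y)\subseteq pa_K(y)$, and this set never changes again. Deleting $y$ from $H$ gives (α), (β) and, by Lemma 3.1, (γ) for the next stage. □

### 5.2 Rearranging the turns

The *gain* of a node $x$ in a turn is the number of arrows with head $x$ that the turn adds. Consider a list of turns leading from a DAG $G$ to a subgraph of $K$. A *timetable of length* $\rho\ge1$ for this list is a map $\theta$ from its turns to $\{0,\dots,\rho\}$ with two properties.

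(T1) If $e'$ is a turn at $x$ in which $x$ has gain $g$, and $e$ is the previous turn at $x$, then $\theta(e')\ge\theta(e)+\min(g,1)$. If there is no previous turn at $x$, read $\theta(e)$ as $0$.

(T2) If the last turn at $x$ has value $\rho$, then after it $x$ has all its parents from $K$.

**LEMMA 5.2** If there is a timetable of length $\rho$, then some Meek sequence from $G$ to $K$ has at most $\rho$ rounds.

**Proof:** Append to the list the closing addings of the arrows of $K$ that are still missing. For $j=0,\dots,\rho$, first perform all addings of the turns with value $j$, together with the closing addings if $j=\rho$. Then perform the reversals of these turns in their original order. There are no addings for $j=0$.

By (T1) and (T2), the operations that change the parent set of any given node keep their original order. So every reversal meets the same two parent sets as before and satisfies the condition for legality, and the final graph is $K$.

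Read backwards, the sequence starts from the DAG $K$ and uses only deletions and legal reversals. By (F3), all its graphs are acyclic. □

Define the *level* of a turn of the procedure by
$$\lambda(y,z,P)=|P|+n-y .$$
Since $P\subseteq\{1,\dots,y-1\}\setminus\{z\}$, levels lie between $0$ and $n-2$.

Let $e=(y,z,P)$ and $e'=(y',z',P')$ be consecutive turns at $x$, and let $g$ be the gain of $x$ in $e'$. Since $z'<y'\le y$, there are three cases.

**I.** $x=y=y'$. Then $P'\supseteq P\cup\{z\}$ and $\lambda(e')=\lambda(e)+g+1$.

**II.** $x=z=y'$. Then $|P'|=|P|+g$ and $\lambda(e')\ge\lambda(e)+g+1$.

**III.** $x=z=z'$. Then $y'\in P$, $|P'|=|P|+g-1$, and $\lambda(e')=\lambda(e)+g+(y-y'-1)$.

**OBSERVATION 5.1** For $n\ge3$, the level is a timetable of length $n-2$.

**Proof:** In all three cases $\lambda(e')\ge\lambda(e)+g$. A turn with a positive gain has $P\ne\emptyset$, and hence a positive level. This gives (T1). A turn of level $n-2$ has $P=\{1,\dots,y-1\}\setminus\{z\}$. After it, both $y$ and $z$ have all smaller nodes as parents, which gives (T2). □

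The procedure reverses each edge at most once, always into its direction in $K$. So this sequence with at most $n-2$ rounds also meets Chickering's bound $r+2k$ on the number of steps. One more round can be saved.

**LEMMA 5.3** For $n\ge5$, some Meek sequence from $L$ to $K$ has at most $n-3$ rounds.

**Proof:** Going through the turns in order, let $\theta$ take the least values allowed by (T1). Then $\theta\le\lambda$. Call a turn *tight* if $\theta$ and $\lambda$ agree on it.

If $\theta$ is a timetable of length $n-3$, we are done. Otherwise some turn has value $n-2$, or some turn of value $n-3$ violates (T2) and therefore does not have level $n-2$. Either way, there is a tight turn of level at least $n-3\ge2$. We show that this forces a special structure, in which a shortcut is available.

*Step 1: a chain of turns.* Let $e'$ be tight with $\lambda(e')\ge2$. By the choice of $\theta$, one of its nodes has a previous turn $e$ and a gain $g$ such that
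$$\lambda(e')=\theta(e)+\min(g,1)\le\lambda(e)+g\le\lambda(e').$$
So $e$ is tight, $g\le1$, and case III holds with $y=y'+1$. In particular $y'\in P$, $|P|\ge|P'|$ and $\lambda(e)\ge\lambda(e')-1$.

Repeating this, we reach a turn of level $1$ with a non-empty set $P$. It must have $y=n$ and $|P|=1$. Thus there are turns $(y,z,P_y)$ for $y=n,n-1,\dots,y_0$ with a common $z$, with $|P_y|\le1$, and with $P_y=\{y-1\}$ for $y>y_0$. The last has level at least $n-3$, so $y_0\le3+|P_{y_0}|$. It follows that $y_0\le 4$ and $|P_4|=1$.

Write $P_4=\{a\}$ and $\{1,2,3\}=\{z,a,b\}$. Put $y^-=y-1$ for $y\ge5$, and $4^-=a$. We have shown that the procedure contains the turns
$$e_y=(y,z,\{y^-\}),\qquad 4\le y\le n .$$

*Step 2: early and late turns.* By Lemma 5.1, the nodes $n,\dots,4,a$ precede $z$ in $\sigma$. So $b$ either precedes $z$ or is last in $\sigma$.

By case I, the only turn that can precede $e_y$ in its stage is $(y,y^-,\emptyset)$. By Lemma 5.1, the only turn that can follow it in its stage has the form $(y,b,P)$, and this requires $b$ to be last in $\sigma$.

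Call the turns $e_y$, and those turns $(y,y^-,\emptyset)$ that occur, *early*. Call all other turns *late*. No late turn shares a node with a subsequent early turn, so the early turns can be performed first. They produce a graph $G$ with
$$pa_G(y)=\{y^-,z\}\ \ (y\ge4),\qquad pa_G(z)=\{a\},\qquad pa_G(a)\subseteq\{b\},\qquad pa_G(b)=pa_L(b).$$
Here $pa_G(a)$ is the parent set of $a$ after stage 4, so it agrees with $\sigma$.

If $b$ is last in $\sigma$, it is terminal in both $L$ and $G$. If $b$ precedes $z$, then $G$ is the graph after stage 4, and $pa_G(b)\subseteq\{a\}$. In both cases $G$ is a DAG.

*Step 3: one round leads from $L$ to $G$.* Let $T$ consist of $n,\dots,4,a$, together with $b$ if $b$ precedes $z$. The parent set of a node in $L$ is contained in its parent set just before the first reversal at that node. Hence:

- $pa_L(z)\subseteq\{n,n-1\}$;
- for $y\ge4$, either $pa_L(y)=\{y+1\}$ or $pa_L(y)\subseteq\{y^-\}$;
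- either $pa_L(a)=\{4\}$ or $pa_L(a)=pa_G(a)$.

So each node of $T$ has at most one parent in $L$. That parent lies in $T$ and is its neighbour in the list $n,\dots,4,a,b$.

Let $L'$ and $G'$ arise by directing all edges of $L$ and of $G$ along the ordering obtained from this list by inserting $z$ right after $n-1$. In $L'$ each node of $T$ still has at most one parent, and the other nodes have the same parents as in $L$. By (F3), $L'$ is equivalent to $L$.

In $G'$ the nodes $n$, $n-1$ and $z$ have the parent sets $\emptyset$, $\{n\}$ and $\{n,n-1\}$. For $4\le y\le n-1$, the node $y^-$ has the parent set $\{y,z\}$. Thus neither $G$ nor $G'$ has an immorality at a node other than $b$. The node $b$ has at most one neighbour or is terminal in both graphs. So $G'$ is equivalent to $G$.

Turns never remove edges, so $L'$ is a subgraph of $G'$. By (F3), the route $L,L',G',G$ can be followed with at most one round.

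The turn $f=(n,b,\{n-1,z\})$ may be among the late turns. In that case $b$ is terminal in $G$ and $G'$, and $f$ adds only arrows with head $b$. Insert these arrows into both $G$ and $G'$ now. The two graphs remain equivalent, one round still suffices, and $f$ no longer adds anything.

*Step 4: the late turns.* A late turn $(y,b,P)$ with $y\ge4$ has $P\supseteq\{y^-,z\}$. A turn of a stage $y\le3$ has level at least $|P|+n-3$. Hence every late turn has level at least $2$. Equality is possible only for $f$ and for turns with $P=\emptyset$, and these add no arrows.

Together with Observation 5.1, this shows that $\lambda-2$ is a timetable of length $n-4\ge1$ for the late turns, started from $G$. Lemma 5.2 and Step 3 give at most $1+(n-4)$ rounds in total. □

### 5.3 Optimality and the main result

**LEMMA 5.4** For every $m\ge2$ there are DAGs $K,L$ on $m+3$ nodes with $\mathcal I(K)\subseteq\mathcal I(L)$ and $|\mathcal E(K)|=|\mathcal E(L)|+m$, such that every Meek sequence from $L$ to $K$ has at least $m$ rounds. This remains true if isolated nodes are added.

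**Proof:** Both graphs contain $p\to x_1$ and the path $x_0\to x_1\to\dots\to x_m$. In addition, $L$ contains $x_m\to z$, while $K$ contains $x_1\to z$, $p\to x_2$, and $z\to x_i$ for $2\le i\le m$. One obtains $K$ from $L$ by turning $x_i\to z$ for $i=m,\dots,2$ and then adding $p\to x_2$. So inclusion holds, with $m$ extra edges.

Let $G$ be a graph in any Meek sequence from $L$ to $K$. Then $\mathcal I(K)\subseteq\mathcal I(G)\subseteq\mathcal I(L)$ and $\mathcal E(L)\subseteq\mathcal E(G)\subseteq\mathcal E(K)$. Condition (b̃) for $G$ and $L$ gives $p\to x_1\leftarrow x_0$ in $G$. Condition (c̃) for the same pair then gives $x_1\to x_2,\dots,x_{m-1}\to x_m$, one after another.

Let $\varphi(G)$ be the largest $i$ with $x_i\to z$ in $G$, or $0$ if there is none. Addings do not decrease $\varphi$. For equivalent graphs $G,G'$ of the sequence and $j\ge1$ we have:

(†) If $x_j\to z$ in $G$ and $\varphi(G')<j$, then $x_{j-1}\to z$ in $G$.

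Indeed, $G'$ contains $x_{j-1}\to x_j\leftarrow z$. This is not an immorality, because it is not one in $G$. So $x_{j-1}$ and $z$ are adjacent, and acyclicity fixes the direction in $G$.

Suppose that $\varphi(G)=i$ and $\varphi(G')\le i-2$. Two applications of (†) give $(x_{i-2},x_i)\rightsquigarrow z\ [G]$. Since $z\to x_i$ in $K$, this contradicts (b̃) for $K$ and $G$. Thus $\varphi$ drops by at most one between two successive rounds.

Before the first round $\varphi=m$, by (†) with $G=L$. After the last round the graph has the immorality $(p,z)\rightsquigarrow x_2$ of $K$, so $\varphi\le1$ by acyclicity. A sequence with $\rho$ rounds therefore satisfies $m-(\rho-1)\le1$, that is, $\rho\ge m$. Isolated nodes do not affect the argument. □

**THEOREM 5.1** Let $K$ and $L$ be DAGs on $n\ge5$ nodes with $|\mathcal E(K)|\le|\mathcal E(L)|+k$, where $k\ge0$. The following are equivalent:

(1) $\mathcal I(K)\subseteq\mathcal I(L)$;

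(2) the inclusion conditions (a), (b̃) and (∗) hold;

(3) $\mathcal I(K_S)\subseteq\mathcal I(L_S)$ for every non-empty $S\subseteq N$ with $|S|\le k+3$;

(4) there is a Meek sequence from $L$ to $K$ with at most $\min(k,n-3)$ rounds.

The bound in (3) cannot be lowered when $n\ge k+3$. The bound in (4) cannot be lowered for any $n\ge5$ and $k\ge0$.

**Proof:** The equivalence (1) ⇔ (2) follows from (F4) and Theorem 4.1. The equivalence (1) ⇔ (3) follows from Lemma 3.1 and Theorem 4.2. The implication (4) ⇒ (1) is in (F3). For (1) ⇒ (4), use Lemma 5.3 and note that every Meek sequence from $L$ to $K$ has at most $k$ addings.

For sharpness, add isolated nodes to the example in Theorem 4.2, and to the example in Lemma 5.4 with $m=\min(k,n-3)$. The cases $m\le1$ are trivial. □

**REMARK 5.1** Conditions (1)–(3) are equivalent for every $n$. For $n=3,4$, condition (4) is equivalent to them with $n-2$ in place of $n-3$, by Observation 5.1 and Lemma 5.2. This change is necessary: trivially for $n=3$, and by the example in Remark 6.1 of KBS for $n=4$. ◊

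## 6 Conclusion

All three characterizations that KBS obtained for one additional edge extend to any number $k$ of additional edges. The inclusion conditions need no change, which confirms their Conjecture 1. Local conditions must inspect $k+3$ nodes; the cases $k=0$ and $k=1$ correspond to the three nodes of an immorality and the four nodes of the KBS conditions. For $n\ge5$, the addings of a Meek sequence can always be collected into at most $\min(k,n-3)$ rounds, and some pairs of DAGs need that many. This is a worst-case value. The complexity of finding the least number of rounds for a given pair is not determined here.
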